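# Leave-One-Out Predictions in Nearly Linear Time, and When Refitting Is Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

*Approximate leave-one-out methods* replace $n$ refits of a generalised linear model by a Newton step from the full fit. Their guarantees require a random design or uniformly small influence. On arbitrary data their error need not vanish.

We determine when all $n$ leave-one-out predictions can provably be computed at about the cost of one fit. Consider logistic regression with covariates of norm at most $R$ and ridge penalty $\lambda$. If $R^2/\lambda=o(\log n)$, we compute the effect of deleting each point on its own prediction to relative error $\varepsilon$, in almost linear time, on every dataset and in every dimension. If $R^2/\lambda$ is a large multiple of $\log n$, even a constant-factor approximation needs almost quadratic time under the Strong Exponential Time Hypothesis. The algorithm covers a broad class of smooth losses. For the linear support vector machine, the lower bound holds already at $R^2/\lambda=3$.

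## 1 Introduction

Leave-one-out (LOO) predictions underlie cross-validation, regression diagnostics [15], data attribution [13] and jackknife prediction intervals [7]. For least squares they have a closed form. Other losses call for $n$ refits, and a number of approximations have been proposed to avoid this cost [5, 10, 14, 16, 22]. These expand the objective around the full fit. They are accurate when deleting one point barely moves the fitted values of the others. This can fail as soon as a rare feature is shared by only a few observations.

We drop this assumption and ask whether all $n$ LOO predictions can be computed to prescribed accuracy, on an arbitrary dataset, in time nearly linear in its size. To our knowledge this question has been open for every non-quadratic loss in common use. The difficulty lies in obtaining all the predictions, since the average of a bounded LOO loss can be estimated from a few random refits.

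Our algorithm rests on a sparsity property. After the points of low curvature are subsampled, a deletion can move only a few fitted values far enough for the loss to look non-quadratic. One sketch locates these points for all $n$ deletions at once. We treat them nonlinearly and linearise the rest. A lower bound shows that the range of penalties covered is essentially the largest possible.

**Outline and Contributions.** In §2 we define the problem, and in §3 we review the Newton approximation and identify the term it omits. In §4 we recall three randomized tools, which are combined into an algorithm in §5. In §6 we state its guarantee, together with lower bounds for logistic regression and the support vector machine (SVM). All proofs are in the Supplementary Information.

## 2 Model

Let $X\in\mathbb R^{n\times p}$ have rows $x_j$ of norm at most $R$. Write $|X|=\mathrm{nnz}(X)+n+p$ for the input size. The full fit is

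$$\hat\beta=\arg\min_\beta\ \sum_{j=1}^n\ell_j(x_j^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad\lambda\ge0,\tag{1}$$

and $\hat\beta_{-i}$ is the minimiser with term $i$ deleted. Our targets are

$$\delta_{ij}=x_j^\top\Delta_i,\qquad\Delta_i=\hat\beta_{-i}-\hat\beta .$$

With $t_j=x_j^\top\hat\beta$, the $i$th LOO prediction is $t_i+\delta_{ii}$. Test points can be included as rows with $\ell_j\equiv0$.

For the algorithm we assume $|\ell_j'''|\le\ell_j''$, as in [3]. This covers the logistic, Poisson and squared losses, and the pseudo-Huber loss $\sqrt{4+(t-y_j)^2}$. Put $g_j=\ell_j'(t_j)$ and $w_j=\ell_j''(t_j)$. We scale (1), including $\lambda$, so that $|g_j|\le1$ and $w_j\le1$. The logistic loss needs no scaling. Define

$$H=\lambda I+\sum_jw_jx_jx_j^\top,\qquad H_{-i}=H-w_ix_ix_i^\top,\qquad K=XH^{-1}X^\top,\qquad\nu_j=\sqrt{K_{jj}} .$$

**Definition 1** (Bounded instance). For $B\ge1$, an instance is *$B$-bounded* if the fits exist and, for all $i,j$, we have $H_{-i}\succ0$, $x_i^\top H_{-i}^{-1}x_i\le B$ and $|\delta_{ij}|\le B$.

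Every dataset with $R^2/\lambda\le B$ is $B$-bounded, because strong convexity gives $\|\Delta_i\|\le R/\lambda$. The usual high-dimensional scaling [16] has $R^2/\lambda=O(1)$.

Let $\kappa\ge1$ satisfy $\ell_j''(s)\le\kappa\,\ell_j''(t)$ whenever $|s-t|\le B$, and set

$$m=5\kappa B .$$

One can always take $\kappa=e^B$. For the pseudo-Huber loss, $\kappa=(1+B/2)^3$ suffices. Running times count arithmetic operations and evaluations of $\ell_j'$ and $\ell_j''$.

## 3 Leave-one-out approximations

### 3.1 The Newton step

The standard approximation [15] is

$$\delta_{ii}\approx\frac{g_i\nu_i^2}{1-w_i\nu_i^2}.\tag{2}$$

Deterministic error bounds for (2) and its first-order relative are given in [5, 10, 22] and refined in [18]. They are small when the curvature of the objective dominates the effect of one point. The regime $n\asymp p$ is analysed for Gaussian covariates in [16]. Closest to our aim is RandALO [14], which estimates (2) from a few randomized linear solves and so inherits its bias. Higher derivatives of a learning algorithm are sketched in [11], under a stability assumption on those derivatives.

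The bias of (2) does not vanish with $n$. Take logistic regression with $\lambda=1$, and place two points with opposite labels at $\sqrt B\,e_k$ for each coordinate $k$. The true displacement solves $|\delta_{ii}|(1+e^{|\delta_{ii}|})=B$, whereas (2) has magnitude $2B/(4+B)$. For $B=100$ these are about $3.36$ and $1.92$, for every point.

### 3.2 The omitted term

Define $D_j$ by $D_j(0)=D_j'(0)=0$ and $D_j''(s)=\ell_j''(t_j+\bar s)$, where $\bar s$ is $s$ clipped to $[-B,B]$. On a $B$-bounded instance the clipping is inactive at $\Delta_i$. The first-order conditions therefore show that $\Delta_i$ minimises

$$Q_i(\Delta)=\frac\lambda2\|\Delta\|^2+\sum_{j\ne i}D_j(x_j^\top\Delta)-g_ix_i^\top\Delta .$$

Put $E_j(s)=D_j'(s)-w_js$. If $\Delta=H^{-1}X^\top c$, then $s=X\Delta=Kc$ and

$$\nabla Q_i(\Delta)=X^\top\big(c-f_i(s)\big),\qquad f_i(s)=(g_i+w_is_i)\,e_i-\sum_{j\ne i}E_j(s_j)\,e_j .\tag{3}$$

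Solving $c=f_i(Kc)$ with every $E_j$ set to zero gives (2). Since $E_j(s)$ is quadratically small, only the large entries of $s$ contribute much to the correction.

## 4 Randomized building blocks

**Sketched leverage.** A random projection followed by a few linear solves gives short vectors whose inner products approximate the entries of $K$ [9, 20].

**Large entries.** The entries of a vector that are comparable to its Euclidean norm can be located from a short linear sketch [6, 8]. Large cross-leverage scores were computed by a different method in [9].

**Row sampling.** The columns of $K$ are bounded only in a weighted norm: $\sum_jw_jK_{jk}^2\le\nu_k^2$. Many points of tiny curvature can therefore matter collectively. We sample such points in proportion to $w_j$ and reweight their divergences $D_j$, in the spirit of [12]. All surviving weights are then bounded below.

## 5 Sparse nonlinear correction

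Algorithm 1 runs preconditioned gradient descent on (3). As in local graph algorithms [2], thresholding keeps the iterates sparse. Let $\mathrm{soft}_a(y)=\mathrm{sign}(y)(|y|-a)_+$. For a small absolute constant $c_0$, set

$$\tau=\frac{c_0\varepsilon^2}{m^9\log n},\qquad\theta=\frac{\varepsilon}{64m^4},\qquad\eta=\frac{\theta}{3m^5},\qquad T=\Big\lceil m^2\log\frac{8m^2}{\varepsilon}\Big\rceil .$$

> **Algorithm 1** Leave-one-out by sparse correction.
>
> **Input:** $X$, the losses, $\hat\beta$, $B$, $\kappa$, $\varepsilon$.
>
> 1. ***Sample*** each row independently with probability $\pi_j=\min(1,w_j/\tau)$, giving a set $J$. Put $\tilde D_j=D_j/\pi_j$ and $\tilde w_j=w_j/\pi_j$ for $j\in J$, and zero otherwise. Define $\tilde H,\tilde K,\tilde\nu_j,\tilde E_j,\tilde Q_i,\tilde f_i$ from these, keeping every $g_i$.
> 2. ***Sketch*** $\tilde K$ as in Lemma 6. This gives an entrywise estimate $\hat K$ and a column-sparse estimate $K^\circ$.
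> 3. **For** $i=1,\dots,n$, start from $c^{(i)}=0$ and repeat $T$ times:
>    - $\hat s_i\leftarrow(\hat Kc^{(i)})_i$, and $\hat s_j\leftarrow\mathrm{soft}_{2\theta}\big((K^\circ c^{(i)})_j\big)$ for $j\in J\setminus\{i\}$;
>    - $c^{(i)}\leftarrow(1-1/m)\,c^{(i)}+\tilde f_i(\hat s)/m$.
>
> **Output:** $\hat\delta_{ij}=(\hat Kc^{(i)})_j$, evaluated on request.

**Computational complexity.** Step 2 solves $m^{O(1)}\varepsilon^{-4}\,\mathrm{polylog}\,n$ linear systems, all with the matrix $\tilde H$. Step 3 never reads $X$. Its cost per deletion is independent of $p$ and polylogarithmic in $n$.

## 6 Approximation error and lower bounds

We write $\Lambda=m\log n/\varepsilon$.

**Theorem 1** (All leave-one-out predictions). *Let the instance be $B$-bounded and let $\varepsilon\in(0,1)$. With probability at least $1-1/n$, Algorithm 1 satisfies, for all $i,j$,*

$$|\hat\delta_{ij}-\delta_{ij}|\le\frac\varepsilon m|g_i|\nu_i\nu_j,\qquad\text{and in particular}\qquad|\hat\delta_{ii}-\delta_{ii}|\le\varepsilon|\delta_{ii}| .$$

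*It uses $\Lambda^{O(1)}$ linear solves and $|X|\,\Lambda^{O(1)}$ further operations. Each $\hat\delta_{ij}$ then costs $\Lambda^{O(1)}$ operations. If $R^2/\lambda\le B$, the total time including the solves is $|X|\,\Lambda^{O(1)}$.*

**Corollary 2** (Logistic regression). *For logistic regression on any dataset, all $\delta_{ii}$ can be computed to relative error $\varepsilon$, with probability $1-O(1/n)$, in time*

$$|X|\cdot e^{O(R^2/\lambda)}(\log n/\varepsilon)^{O(1)},$$

*including the initial fit. This is $|X|\,n^{o(1)}$ when $R^2/\lambda=o(\log n)$ and $\varepsilon=n^{-o(1)}$.*

**Remark 1** (Scope). Nothing is assumed about the distribution of the covariates or the correctness of the model. The polynomial factors are large and we have not optimised them, so we make no claim about practical speed.

We next show that neither the condition on $R^2/\lambda$ nor the restriction on the loss can be dropped. We assume the Strong Exponential Time Hypothesis (SETH) for bounded-error algorithms: for every $\alpha>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\alpha)v})$.

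**Theorem 3** (Refitting is unavoidable). *Assume SETH. For all $\alpha>0$ and $F\ge1$ there is a $C$ such that no bounded-error algorithm solves any of the following problems in time $O(n^{2-\alpha})$, even with $\lambda=1$ and $p\le C\log n$.*

*(a) For the logistic loss with $R^2\le C\log n$, approximate every $|\delta_{ii}|$ within a factor $F$.*

*(b) For the hinge loss with $R^2\le3$, decide which $\delta_{ii}$ are zero.*

*(c) For the hinge loss with $R^2\le3$, compute the number of LOO misclassifications.*

**Remark 2** (The threshold). In dimension $O(\log n)$, a cutting-plane method computes one fit to inverse-polynomial accuracy in time $n\,\mathrm{polylog}\,n$. In the settings of Theorem 3, refitting $n$ times is therefore optimal up to a factor $n^{\alpha+o(1)}$. For logistic regression in dimension $\log^2n$ and fixed $\varepsilon$, the complexity is $n^{1+o(1)}$ when $R^2/\lambda=o(\log n)$, and at least $n^{2-o(1)}$ when $R^2/\lambda=\omega(\log n)$. We do not determine the exponent inside the window $R^2/\lambda=\Theta(\log n)$.

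**Comparison with other lower bounds.** Quadratic lower bounds for training kernel machines are proved in [4]. In Theorem 3 training is easy and only validation is hard. A similar threshold for computing attention is found in [1]. Like that work, we reduce from the approximate closest pair problem [17].

## 7 Conclusions

For smooth generalised linear models with bounded influence, all LOO predictions can be computed to any fixed relative accuracy with polylogarithmically many linear solves. Under SETH, almost linear time for logistic regression ends at $R^2/\lambda\asymp\log n$, and it is unattainable for the SVM even at constant $R^2/\lambda$. Beyond these limits, a fast approximation with guarantees must make assumptions about the data.

---

# Supplementary Information

We write $\|v\|_H^2=v^\top Hv$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $1/(10n)$.

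## SI.1 Curvature and subsampling

The definition of $\kappa$ and the condition $|\ell_j'''|\le\ell_j''$ give, for all $s$,

$$w_j/\kappa\le D_j''(s)\le\kappa w_j,\qquad|E_j'(s)|\le\kappa w_j|s| .\tag{4}$$

We also use

$$\sum_jw_j(x_j^\top\Delta)^2\le\|\Delta\|_H^2,\qquad\Big\|\sum_{j:\,w_j>0}r_jx_j\Big\|_{H^{-1}}^2\le\sum_{j:\,w_j>0}\frac{r_j^2}{w_j}.\tag{5}$$

The second inequality follows from the first by duality and Cauchy–Schwarz. Both (4) and (5) also hold with tildes.

**Lemma 4** (Conditioning). *We have $H_{-i}\succeq H/(2B)$ and $H/m\preceq\nabla^2Q_i\preceq mH$. Moreover,*

$$\nu_i^2\le B,\qquad\|\Delta_i\|_H\le m|g_i|\nu_i,\qquad|\delta_{ii}|\ge|g_i|\nu_i^2/m .$$

**Lemma 5** (Subsampling). *Let $\tilde\Delta_i$ minimise $\tilde Q_i$. W.h.p., for all $i$,*

$$\tilde H/m\preceq\nabla^2\tilde Q_i\preceq m\tilde H,\qquad\tilde\nu_i^2\le2\nu_i^2\le m,\qquad\|\tilde\Delta_i-\Delta_i\|_H\le\frac{\varepsilon}{2m}|g_i|\nu_i .$$

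*Also, $\tilde w_j\in[\tau,1]$ for $j\in J$.*

**Proof of Lemma 4.** Definition 1 gives $\nu_i^2\le B$ and $w_ix_ix_i^\top\preceq BH_{-i}$, so $H\preceq2BH_{-i}$. By (4), $H_{-i}/\kappa\preceq\nabla^2Q_i\preceq\kappa H$. Finally, $\Delta_i=g_i\bar H^{-1}x_i$, where $\bar H$ is the average of $\nabla^2Q_i$ on the segment from $0$ to $\Delta_i$. The last two bounds follow from $H/m\preceq\bar H\preceq mH$. ∎

**Proof of Lemma 5.** For $j\in J$ we have $\tilde w_j=\max(w_j,\tau)$. Let $v_j=H^{-1/2}x_j$ and $\xi_j=\mathbf 1\{j\in J\}/\pi_j-1$. The sums below run over $0<\pi_j<1$, since the other terms are unchanged by sampling. For these $j$ we have $|\xi_j|w_j\le\tau$ and $\mathbb E\,\xi_j^2w_j^2\le\tau w_j$. All the $v_j$ lie in a space of dimension at most $n$.

First,

$$H^{-1/2}(\tilde H-H)H^{-1/2}=\sum_j\xi_jw_jv_jv_j^\top .$$

The summands have norm at most $\tau B$, and the variance is at most $\tau B$. By Lemma 8 the sum has norm $O(\sqrt{\tau B\log n})\le1/(8B)$. Hence $\tilde\nu_i^2\le2\nu_i^2$. Since $\tilde w_i\le w_i+\tau$ and $\tau x_ix_i^\top\preceq H/(8B)$,

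$$\tilde H-\tilde w_ix_ix_i^\top\ \succeq\ H_{-i}-\frac H{4B}\ \succeq\ \frac H{4B}\ \succeq\ \frac{\tilde H}{5B}.$$

With (4), this gives the stated Hessian bounds and also $\nabla^2\tilde Q_i\succeq H/m$.

Next, $\nabla Q_i(\Delta_i)=0$ implies

$$H^{-1/2}\nabla\tilde Q_i(\Delta_i)=\sum_{j\ne i}\xi_jD_j'(\delta_{ij})\,v_j .$$

We have $|D_j'(\delta_{ij})|\le\kappa w_j|\delta_{ij}|$ and $|\delta_{ij}|\le\sqrt B\,\|\Delta_i\|_H$. So each summand has norm at most $\kappa\tau B\|\Delta_i\|_H$. By (5) the variance is at most $\kappa^2\tau B\|\Delta_i\|_H^2$. Lemma 8, a union bound over $i$ and strong convexity give

$$\|\tilde\Delta_i-\Delta_i\|_H\le m\cdot O\big(\kappa\sqrt{\tau B\log n}\big)\|\Delta_i\|_H\le O\big(m^3\sqrt{\tau m\log n}\big)\,|g_i|\nu_i .$$

This is at most $\varepsilon|g_i|\nu_i/(2m)$ when $c_0$ is small. ∎

## SI.2 Sketching the interactions

Condition on the event of Lemma 5. A *solver* is a linear map $Z$, independent of the sketches, with

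$$\|\tilde H^{1/2}Z\tilde H^{1/2}-I\|\le\eta/10 .$$

A linear solve means one application of $Z$.

**Lemma 6** (Sketch). *Let $r=\tau^{-1}\eta^{-2}\,\mathrm{polylog}\,n$. With $r$ solves and $O(r|X|)$ operations one can build a matrix $\hat K$, stored implicitly, and lists $L_k\subseteq J$ of size at most $r$. Each entry of $\hat K$ is computable in time $O(\eta^{-2}\log n)$. Put $K^\circ_{jk}=\hat K_{jk}\mathbf 1\{j\in L_k\}$. W.h.p., for all $k$,*

$$|\hat K_{jk}-\tilde K_{jk}|\le\eta\,\tilde\nu_j\tilde\nu_k\quad(\text{all }j),\qquad|K^\circ_{jk}-\tilde K_{jk}|\le\eta\sqrt m\,\tilde\nu_k\quad(j\in J).$$

**Lemma 7** (Solver). *If $R^2/\lambda\le B$, one can draw a linear map which w.h.p. is a solver and can be applied in time $O(|X|\,B\log(nB/\eta))$.*

**Proof of Lemma 6.** Stack $\sqrt\lambda I$ and the rows $\sqrt{\tilde w_j}\,x_j^\top$ into a matrix $A$, so that $A^\top A=\tilde H$. The vectors $y_k=AZ^\top x_k$ satisfy

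$$\|y_k\|\le1.1\,\tilde\nu_k,\qquad|y_j^\top y_k-\tilde K_{jk}|\le0.21\,\eta\,\tilde\nu_j\tilde\nu_k .$$

By the Johnson–Lindenstrauss lemma, a normalised random sign matrix $\Pi$ with $O(\eta^{-2}\log n)$ rows w.h.p. preserves every $y_j^\top y_k$ up to $\frac\eta2\|y_j\|\|y_k\|$. Thus $\hat K_{jk}=(\Pi y_j)^\top\Pi y_k$ satisfies the first bound. We compute $\Pi y_k=(ZA^\top\Pi^\top)^\top x_k$ with one solve per row of $\Pi$.

Let $X_J$ hold the rows indexed by $J$. Fix $k$ and put $z=X_JZ^\top x_k$. Since $\tilde w_j\ge\tau$ on $J$, we have $\tau\|z\|^2\le\|y_k\|^2\le4\tilde\nu_k^2$. If $j\in J$ and $|\tilde K_{jk}|>\eta\sqrt m\,\tilde\nu_k$, then, using $m\ge5$,

$$|z_j|>0.9\,\eta\sqrt m\,\tilde\nu_k\ge2\eta\tilde\nu_k\ge\eta\sqrt\tau\,\|z\| .$$

Take $S$ from Lemma 9 with $\phi=\eta\sqrt\tau$, and decode $L_k$ from $Sz=(ZX_J^\top S^\top)^\top x_k$. This needs one solve per row of $S$, shared by all $k$. W.h.p. every $L_k$ contains all such $j$. The second bound then holds for $j\notin L_k$. For $j\in L_k$ it follows from the first. ∎

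**Proof of Lemma 7.** We use dual coordinate descent [19]. Let $Y$ have rows $\sqrt{\tilde w_j/\lambda}\,x_j^\top$, each of squared norm at most $B$. Then $\lambda\tilde H^{-1}b=b-Y^\top a^*$, where $a^*$ minimises

$$\Phi(a)=\tfrac12a^\top(I+YY^\top)a-a^\top Yb .$$

Start at $a=0$ and repeatedly minimise over a uniformly random coordinate, maintaining $b-Y^\top a$. A step at coordinate $j$ costs $O(\mathrm{nnz}(x_j)+1)$. Its expected decrease is at least

$$\frac{\|\nabla\Phi(a)\|^2}{2n(1+B)}\ \ge\ \frac{\Phi(a)-\Phi(a^*)}{n(1+B)} .$$

After $Ln(1+B)$ steps, $\mathbb E\|a-a^*\|^2\le e^{-L}\|Yb\|^2$.

Use the same coordinate sequence for every $b$, so that $Zb=(b-Y^\top a)/\lambda$ is linear in $b$. Summing over an orthonormal basis gives $\mathbb E\|\lambda(Z-\tilde H^{-1})\|_F^2\le(nB)^2e^{-L}$. Since $\|\tilde H\|/\lambda\le1+nB$, Markov's inequality shows that $L=O(\log(nB/\eta))$ suffices. By a Chernoff bound, each coordinate is drawn $O(BL)$ times. ∎

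## SI.3 Proof of main theorems

**Proof of Theorem 1.** Condition on the events of Lemmas 5 and 6, and of Lemma 7 if it is used. Fix $i$. Until the paragraph headed "Accuracy", all quantities refer to the subsampled problem and we omit the tildes.

Put $\sigma=|g_i|\nu_i\le\sqrt m$ and $\|c\|_\nu=\sum_k|c_k|\nu_k$. For the iterate $c$ after $t$ steps, let $\Delta=H^{-1}X^\top c$, $s=Kc$ and $\mathrm{err}_t=\|\Delta-\Delta_i\|_H$. We show by induction that

$$\mathrm{err}_t\le m\sigma,\qquad\|c\|_\nu\le3m^4\sigma .\tag{6}$$

Strong convexity gives $\|\Delta_i\|_H\le m\sigma$, so (6) holds at $t=0$. Assume it holds at step $t$. Then $\|\Delta\|_H\le2m\sigma$, and therefore

$$\sum_jw_js_j^2\le4m^2\sigma^2,\qquad|s_i|\le2m\sigma\nu_i .\tag{7}$$

*Estimated fitted values.* Lemma 6 and (6) give

$$|(\hat Kc)_j-s_j|\le\theta\sigma\nu_j/m\quad(\text{all }j),\qquad|(K^\circ c)_j-s_j|\le\theta\quad(j\in J).\tag{8}$$

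After thresholding, every $j\in J\setminus\{i\}$ satisfies

$$|\hat s_j|\le(|s_j|-\theta)_+,\qquad|\hat s_j-s_j|\le3\theta .\tag{9}$$

*Size of the coefficients.* By (4) and (9), $|E_j(\hat s_j)|\le mw_js_j^2/2$. Using (7), (8) and $\nu_j^2\le m$,

$$\|f_i(\hat s)\|_\nu\le\sigma+m(2m+1)\sigma+\sqrt m\cdot\frac m2\cdot4m^2\sigma^2\le3m^4\sigma .$$

The next iterate is a convex combination of $c$ and $f_i(\hat s)$, so the second part of (6) persists.

*Error in the gradient.* By (4) and (9), $|E_j(\hat s_j)-E_j(s_j)|\le3\theta m\,w_j|s_j|$. Then (5), (7) and (8) give

$$\big\|X^\top\big(f_i(\hat s)-f_i(s)\big)\big\|_{H^{-1}}\le\theta\sigma+3\theta m\cdot2m\sigma\le7m^2\theta\sigma .$$

*Contraction.* By (3), the update with $s$ in place of $\hat s$ is $\Delta\mapsto\Delta-m^{-1}H^{-1}\nabla Q_i(\Delta)$. By the Hessian bounds of Lemma 5, this map contracts the $H$-norm by the factor $1-m^{-2}$. Hence

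$$\mathrm{err}_{t+1}\le(1-m^{-2})\,\mathrm{err}_t+7m\theta\sigma .$$

Since $7m^2\theta\le1$, this completes the induction. It also gives $\mathrm{err}_T\le(me^{-T/m^2}+7m^3\theta)\sigma$.

*Running time.* By (9), $\hat s_j\neq0$ forces $|s_j|>\theta$ for $j\in J\setminus\{i\}$. By (7) and $w_j\ge\tau$, there are at most $4m^3/(\tau\theta^2)$ such $j$ in each step. The support of $c$ therefore never exceeds $1+4m^3T/(\tau\theta^2)=\Lambda^{O(1)}$. Each column of $K^\circ$ has $\Lambda^{O(1)}$ nonzero entries, so Step 3 costs $\Lambda^{O(1)}$ for each $i$. Lemmas 6 and 7 give the remaining costs.

*Accuracy.* We now restore the tildes. By (8) and the choice of $T$ and $\theta$,

$$|\hat\delta_{ij}-x_j^\top\tilde\Delta_i|\le\big(me^{-T/m^2}+8m^3\theta\big)|g_i|\tilde\nu_i\tilde\nu_j\le\frac\varepsilon{4m}|g_i|\tilde\nu_i\tilde\nu_j\le\frac\varepsilon{2m}|g_i|\nu_i\nu_j .$$

Lemma 5 bounds $|x_j^\top(\tilde\Delta_i-\Delta_i)|$ by the same quantity, which proves the first claim. The relative error bound follows from the last inequality of Lemma 4. ∎

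**Proof of Corollary 2.** Take $B=\max(1,R^2/\lambda)$ and $\kappa=e^B$, so that $m=e^{O(B)}$. It remains to allow an inexact initial fit.

Dual coordinate ascent [19] w.h.p. finds a fit whose fitted values are all within $\zeta$ of the $t_j$, in time $|X|\,B\,\mathrm{polylog}(nB/\zeta)$. Let $Q_i'$ be the function $Q_i$ built at this fit. The proof of Theorem 1 uses exact optimality of $\hat\beta$, and the bound on $|\delta_{ij}|$, only to identify the minimiser of $Q_i$. So Algorithm 1 approximates the minimisers of the $Q_i'$.

For the logistic loss, $\log|\ell_j'|$ and $\log\ell_j''$ are 1-Lipschitz. Thus $g_i$, $H$ and every $D_j'$ change by factors in $[e^{-\zeta},e^\zeta]$. By (4), (5) and Lemma 4,

$$\|\nabla Q_i'(\Delta_i)\|_{H^{-1}}=O(\zeta m^2)|g_i|\nu_i .$$

The minimiser therefore moves by $O(\zeta m^3)|g_i|\nu_i$ in $H$-norm. This changes $\delta_{ii}$ by $O(\zeta m^4)|\delta_{ii}|$. Take $\zeta$ to be a small multiple of $\varepsilon/m^4$, and run Algorithm 1 with accuracy $\varepsilon/2$. ∎

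**Proof of Theorem 3.** Take an instance of the problem in Lemma 10, with $\alpha/2$ in place of $\alpha$ and with $N$ large. We build datasets of size $n=O(N\log^2N)$, so an $O(n^{2-\alpha})$ algorithm would contradict that lemma. Define the following vectors in $\mathbb R^{d+1}$, all of squared norm at most 2:

- *queries* $q_i=(a_i,\gamma-1)$ for $i\le N$;
- *data guards* $h=(b_j,-\rho)$ for $j\le N$;
- *box guards* $h=(\pm e_l,-1/\sqrt d)$ for $l\le d$.

They have two properties.

**(N)** In a NO instance, $u_i^\circ=\frac\gamma2(a_i,1)$ satisfies $h^\top u_i^\circ\le0$ for every guard, and $\frac12\|u_i^\circ\|^2-q_i^\top u_i^\circ=-\gamma^2/4$.

**(Y)** In a YES instance, some $q_i$ equals $\sum_h\mu_hh$ with all $\mu_h\in[0,1]$. The coefficients sum to 1 over the data guards, and to at most $4\sqrt d$ over the box guards.

Property (N) is a direct calculation. For (Y), let $a_i^\top b_j\ge\rho+\gamma$ and start from $(b_j,-\rho)$. For each coordinate where $a_i$ and $b_j$ differ, add $2/\sqrt d$ times the box guard with the sign of $a_i$ in that coordinate. The result is $(a_i,\ a_i^\top b_j-1-\rho)$. The box guards sum to $(0,-2\sqrt d)$. Adding $(a_i^\top b_j-\rho-\gamma)/(2\sqrt d)$ times each of them therefore gives $q_i$. Every box coefficient is at most $3/\sqrt d\le1$, and their sum is at most $4\sqrt d$.

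In both constructions all labels are $+1$. Replacing any $(x,y)$ by $(-x,-y)$ gives an equivalent instance with two classes.

*Hinge loss.* Write $\beta=(u,u_0)$ with $u_0\in\mathbb R$, and let $P=10N$. The data are:

- the $2N$ query points $(\pm q_i,\gamma^2/8)$;
- one point $(-h,1)$ for each guard;
- $3P$ anchors $(0,1)$ and $P$ anchors $(0,-1)$.

Thus $R^2\le3$. The total anchor loss has slope at most $-2P$ for $u_0<1$, and slope $P$ for $u_0>1$. The other points contribute a slope of magnitude at most $4N$. Hence $u_0=1$ in the full fit and in every LOO fit.

A guard then costs $(h^\top u)_+$. A query point with margin $t$ costs $(1-t)+(t-1)_+$, and the terms linear in $u$ cancel in pairs. Up to a constant, the objective is

$$G(u)=\tfrac12\|u\|^2-q^\top u+\Gamma(u).\tag{10}$$

Here $q=\pm q_i$ if the point $(\mp q_i,\gamma^2/8)$ is deleted, and $q=0$ otherwise. The function $\Gamma\ge0$ collects the guard losses and the terms $(t-1)_+$, and $\Gamma(0)=0$. So $u=0$ in the full fit, and also after deleting a guard or an anchor. Deleting a query point changes its margin by $-q^\top u$, where $u$ minimises $G$. Note that $q^\top u\ge-\min G$.

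In a NO instance, $\Gamma$ vanishes at $u_i^\circ$ and at $(0,\frac12)$. Evaluate $G$ at the first point when $q=q_i$, and at the second when $q=-q_i$. In both cases $\min G\le-\gamma^2/4$. Every query point thus has nonzero displacement and a negative LOO margin. There are exactly $P+2N$ LOO misclassifications.

In a YES instance, take $q=q_i$ from (Y). Then $\Gamma(u)\ge\sum_h\mu_hh^\top u=q_i^\top u$, so $G(u)\ge\frac12\|u\|^2$ and the minimiser is $0$. The deleted point has zero displacement and a positive LOO margin. There are fewer than $P+2N$ LOO misclassifications. This proves (b) and (c).

*Logistic loss.* Fix a rational $\omega>0$ with $F^2\sqrt{20\omega}<\gamma^2/4$. Let $M$ be the least perfect square exceeding $4\log N/\omega$, and let $P=\lceil MN\log N\rceil$. Put $\omega_h=\omega$ for data guards and $\omega_h=\omega/\sqrt d$ for box guards. The data are $\sqrt M$ times the following vectors $z$:

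- the $2N$ vectors $(\pm q_i,-2)$;
- one vector $(-h,\omega_h)$ for each guard;
- $3P$ anchors $(0,(\log3)/M)$ and $P$ anchors $(0,-(\log3)/M)$.

Thus $R^2\le6M=O(\log n)$. Write $\beta=\sqrt M(u,u_0)$ and divide the objective by $M$. It becomes

$$\tfrac12\|(u,u_0)\|^2+\sum_z\psi\big(z^\top(u,u_0)\big),\qquad\psi(t)=M^{-1}\log(1+e^{-Mt}).$$

We use $\psi(t)=-t+\psi(-t)$ and $(-t)_+\le\psi(t)\le e^{-Mt}$.

Consider the full fit, or the fit with one query point deleted. The anchors contribute

$$\frac{P\log3}M\cdot\frac{3^{u_0}-3}{3^{u_0}+1}$$

to the derivative in $u_0$. The penalty contributes $u_0$, and the other points contribute $O(N)$. Since $P/M\ge N\log N$, stationarity forces $u_0=1+o(1)$, uniformly over these fits. This remains true if $\log3$ is rounded to $O(\log N)$ bits.

Fix $u_0$ at its optimal value. Up to a constant, the objective in $u$ again has the form (10). Now $\Gamma\ge0$ collects the guard losses $\psi(\omega_hu_0-h^\top u)$ and the remainders $\psi(2u_0\mp q_k^\top u)$. At $u=0$, and in a NO instance also at each $u_i^\circ$,

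$$\Gamma\le Ne^{-M\omega/2}+2d\,e^{-M\omega/(2\sqrt d)}+2Ne^{-M}=o(1),$$

because $d=O(\log N)$. In particular, the full fit has $\|u\|=o(1)$. Deleting the point $\sqrt M(-q_i,-2)$ therefore displaces its own prediction by $-M(q_i^\top u+o(1))$, where $u$ minimises (10) with $q=q_i$.

In a NO instance, (N) gives $q_i^\top u\ge\gamma^2/4-o(1)$ for every $i$. In a YES instance, take $i$ from (Y). Then

$$\Gamma(u)\ge\sum_h\mu_h(h^\top u-\omega_hu_0)\ge q_i^\top u-5\omega-o(1).$$

Comparing $G(u)$ with $G(0)=o(1)$ gives $\|u\|^2\le10\omega+o(1)$. Hence $|q_i^\top u|\le\sqrt{20\omega}+o(1)$. By the choice of $\omega$, approximations within a factor $F$ separate the two cases. This proves (a). ∎

## SI.4 Supporting results

**Lemma 8** (Matrix Bernstein inequality, from Theorem 1.6 of [21]). *Let $Y_j$ be independent mean-zero matrices with both dimensions at most $n$ and $\|Y_j\|\le L$. Suppose $\|\sum_j\mathbb EY_jY_j^\top\|$ and $\|\sum_j\mathbb EY_j^\top Y_j\|$ are at most $V$. Then $\|\sum_jY_j\|=O(\sqrt{V\log n}+L\log n)$ with probability at least $1-n^{-10}$.*

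**Lemma 9** (Locating large entries, after [6, 8]). *For $\phi\in(0,1)$ there is a random matrix $S$ with $O(\phi^{-2}\log^3n)$ rows and the following property. For each fixed nonzero $z\in\mathbb R^n$, one pass over $Sz$ produces a list which, with probability at least $1-n^{-10}$, contains every $j$ with $|z_j|\ge\phi\|z\|$.*

*Proof.* Let $k=\lceil\log_2n\rceil$. Hash the indices independently into $b=\lceil16k/\phi^2\rceil$ buckets, and attach independent random signs. For each bucket and each of the $k$ bit positions, record two signed sums of $z$: one over indices with that bit 0, and one over indices with that bit 1. Decode one index per bucket by choosing, at each position, the sum of larger magnitude.

Suppose $|z_j|\ge\phi\|z\|$. In each of the $2k$ sums of its bucket, the other entries contribute a term with second moment at most $\|z\|^2/b$. By Chebyshev's inequality, all these terms are below $\phi\|z\|/2$ in magnitude with probability at least $1/2$. In that case $j$ is decoded. Repeat $O(\log n)$ times and take a union bound over $j$. ∎

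**Lemma 10** (Gap inner product, from the main theorem of [17]). *Assume SETH. For every $\alpha>0$ there are $C$ and a rational $\gamma\in(0,\frac12]$ such that the following problem has no bounded-error algorithm running in time $O(N^{2-\alpha})$. The input is a rational $\rho\in[0,1]$ and vectors $a_1,\dots,a_N,b_1,\dots,b_N\in\{\pm1/\sqrt d\}^d$, where $d$ is a perfect square with $9\le d\le C\log N$. The task is to distinguish*

$$\text{NO: }\max_{i,j}a_i^\top b_j\le\rho\qquad\text{from}\qquad\text{YES: }\max_{i,j}a_i^\top b_j\ge\rho+\gamma .$$

*Proof.* We may assume $\alpha<1/2$. The theorem in [17] gives constants $C_1,\gamma_1>0$ with the following property. Under SETH, the minimum Hamming distance between two sets of $N$ strings of length $d_1\le C_1\log N$ cannot be approximated within a factor $1+\gamma_1$ in time $O(N^{2-\alpha})$.

For a small constant $c_1=c_1(C_1)$, enumerating Hamming balls finds this distance in time $O(N^{3/2})$ whenever it is at most $c_1d_1$. Otherwise an additive error of $c_1\gamma_1d_1/3$ suffices. Pad all strings with ones to a perfect-square length $d$ with $\max(9,2d_1)\le d=O(d_1)$, and convert them to unit sign vectors. Each inner product is $1-2\,\mathrm{dist}/d\in[0,1]$. Running the distinguisher for $\rho\in\gamma\mathbb Z\cap[0,1]$, with constantly many repetitions, locates the minimum distance up to $O(\gamma d_1)$. For small $\gamma$ this contradicts [17]. ∎
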